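# The Cost of an Unknown Period in Semi-Stationary Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

When causal mechanisms repeat with an unknown period of at most $w$, a constraint-based method must decide which time points to pool in each conditional independence (CI) test. The algorithm PCMCI$_\Omega$ of Gao et al. (2023) tries every phase of every period, using $w(w+1)/2$ tests per candidate edge. We determine how far this can be reduced. If each test must use at least a $1/M$ fraction of the time points, where $M\ge w$, the optimal number of tests per candidate edge is
$$\Theta\Big(w+\frac{w^2}{\log(2M/w)}\Big).$$
At the sample fraction used by PCMCI$_\Omega$, we find the exact deterministic optimum, which is asymptotically three quarters of its count. The lower bound allows adaptivity, randomization, arbitrary conditioning sets and arbitrary periodic pools of time points. For deterministic methods that pool by residue classes, it persists even when each query returns the exact joint distribution of a fixed-length window. Our matching algorithm is also sound for nested parent sets, where we show that PCMCI$_\Omega$ can fail.

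## 1 Introduction

Constraint-based causal discovery reads a causal graph from the outcomes of CI tests. Its cost is usually measured by the number of tests, while its reliability depends on how many samples each test receives. For a stationary time series, every test can use the entire record, as in PCMCI (Runge et al., 2019). When mechanisms change over time, tests must use subsets of the record, and the two resources compete.

Gao et al. (2023) introduced *semi-stationary* time series, in which each component cycles through its mechanisms with its own unknown period. Given a bound $w$ on the periods, their algorithm tests each candidate edge on every residue class of every modulus up to $w$. For $n$ series and lags up to $\tau$, this search takes $O(n^2\tau w^2)$ tests, each on at least a $1/w$ fraction of the record.

There appears to be much room for improvement. About $w$ bits describe when an edge is present. Tests can also be shared: one test on the multiples of $120$ examines phase $0$ for the periods $8$, $10$, $12$ and $15$ at once, at the price of fewer samples. We determine the best possible exchange between tests and samples. Our contributions are:

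- We prove that $\Theta(w+w^2/\log(2M/w))$ tests per candidate edge are necessary and sufficient, uniformly over $M\ge w$. Dividing the number of tests by a large factor $g$ therefore forces some test to use $e^{\Omega(g)}$ times less data.
- We show that richer statistics do not remove the obstacle. A deterministic method must examine the same order of residue classes even if it receives their exact window distributions. Three binary series suffice for this.
- We give models satisfying the assumptions of Gao et al. on which their period selection rule fails. Our algorithm replaces that rule with at most $w-1$ extra tests per series.

### 1.1 Related Work

The closest result is the upper bound of Gao et al. (2023). We know of no improvement on its dependence on $w$, and of no earlier lower bound on the number of tests in this setting. Saggioro et al. (2020) and Rabel and Runge (2025) study discovery under unobserved regimes. Reiter (2026) studies effect identification in periodic linear models.

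For a single static distribution, lower bounds on the number of CI tests are given by Mokhtarian et al. (2020), Zhang et al. (2024) and Franquesa Monés et al. (2026). We borrow their device of comparing graphs that differ in one edge. The difficulty there is finding a conditioning set. Here a valid conditioning set is known, and the difficulty is finding the right time points.

In signal processing, Tenneti and Vaidyanathan (2015, 2018) bound the dictionary size and data length needed for period estimation. Schmidtke and Vetter (2024) test for periodicity by folding a series modulo an integer with many divisors, and observe that coprime periods become invisible. This is the nearest antecedent of our test sharing. Our second lower bound uses the pigeonhole argument from coin weighing (Erdős and Rényi, 1963).

## 2 Pooled Tests: Measuring the Cost of Periodicity

Section 2.1 defines the models and queries, and Section 2.2 lists the assumptions. As in the soundness theorem of Gao et al., queries are answered by an oracle.

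### 2.1 Preliminaries

Write $[w]=\{1,\dots,w\}$ and assume $w\ge2$. A *class* of modulus $m$ is a set $a+m\mathbb Z$. Logarithms are natural unless marked otherwise.

**Definition 2.1 (Semi-stationary model).** The variables $X^j_t$, for $j\in[n]$ and $t\in\mathbb Z$, have finite alphabets of size at least two. A *schedule* assigns to each series $j$ a sequence of its own mechanism labels, with least period $\omega_j\le w$. Each label has a set of parents at lags in $[\tau]$. The parameters are one conditional probability table per label. Stationary models are allowed, and the process is in periodic equilibrium.

An edge $e=(i,\ell,j)$ is *present at $t$* if $X^i_{t-\ell}\to X^j_t$ belongs to the causal graph $\mathcal G$. The learner knows $w$ and a nonempty set $P$ of *candidate edges* containing every edge that is ever present. Without prior information, $|P|=n^2\tau$. The set $P$ may also come from a screening step.

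**Definition 2.2 (Pool).** A *pool* is a nonempty periodic set $S\subseteq\mathbb Z$. Its *pooled law* is the average of the laws of $(\mathbf X_{t+s})_{s\in\mathbb Z}$ over $t\in S$, taken over a common period of $S$ and the model.

We require pools to have density at least $1/M$. If a test needs $N$ samples, this corresponds to a record of length about $MN$.

**Definition 2.3 (Queries).** An *edge test* $(e,Z,S)$, with $e=(i,\ell,j)\in P$, reports whether
$$X^i_{t-\ell}\perp\!\!\!\perp X^j_t\mid Z$$
holds under the pooled law of $S$. Here $Z$ is any finite set of other variables, indexed relative to $t$. A *law query of width $W$* specifies a class of modulus at most $M$ and returns the exact pooled law of $(\mathbf X_{t-W+1},\dots,\mathbf X_t)$.

The period search of PCMCI$_\Omega$ consists of edge tests with $M=w$.

**Definition 2.4 (Probe family).** A *probe family* is a collection of classes of modulus at most $M$ such that every class of modulus at most $w$ contains one of them. Let $Q(w,M)$ be its least possible size, and put
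$$\Gamma(w,M)=w+\frac{w^2}{\log(2M/w)}.$$

### 2.2 Assumptions

We keep the numbering of Gao et al. Causal sufficiency (**A1**), the Markov condition (**A2**) and strictly lagged causation (**A4**, **A5**) are built into Definition 2.1. The others are as follows.

- **A3. Faithfulness.** Every CI relation among finitely many variables of the unpooled process is a d-separation in $\mathcal G$.
- **A6. Hard mechanism change.** Different labels of a series have different parent sets.
- **A7. Ergodicity.** We use the sufficient condition that all table entries are positive, which is also their default convention.
- **A8. Pooled adjacency faithfulness.** If $e$ is present at some $t\in S$, every test $(e,Z,S)$ reports dependence.

Gao et al. derive a version of A8 for almost all parameters in their Lemma 3.2. Lemma 3.6 below confirms that our version also excludes only a null set. A model satisfying A1–A8 is *admissible*.

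## 3 The Probe Algorithm

Let $\mathrm{Test}(e,S)$ be the edge test that conditions on all other candidate parents of the target of $e$.

> **Algorithm 1**
>
> 1. **Input:** $P$, $w$ and a probe family $\mathcal F$.
> 2. Run $\mathrm{Test}(e,S)$ for all $e\in P$ and $S\in\mathcal F$.
> 3. For each $\omega\in[w]$ and each class $C$ of modulus $\omega$, choose $S\in\mathcal F$ with $S\subseteq C$. The guess $\omega$ *predicts* that $e$ is present on $C$ if $\mathrm{Test}(e,S)$ reported dependence, and absent otherwise.
> 4. For each series $j$, set $L_j=[w]$. Repeat the following while two guesses in $L_j$ disagree about an edge into $j$.
>    - Choose $\alpha,\beta\in L_j$, such an edge $e$, and a time $t$ at which $\alpha$ predicts absence and $\beta$ predicts presence.
>    - If $\mathrm{Test}(e,t+\alpha\mathbb Z)$ reports dependence, remove $\alpha$. Otherwise remove $\beta$.
> 5. **Return**, for each $j$, the common prediction of $L_j$ for the edges into $j$.

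**Overview of Algorithm 1.** Step 2 gathers evidence for all periods at once. A test that mixes mechanisms can report dependence without an edge, because the phase acts as a confounder. Step 4 is arranged so that this never removes the true period. Under A6, $\omega_j$ is the least period of the recovered parent sets.

### 3.1 Theoretical Guarantees

We state two theorems, followed by four lemmas. Proofs that are only sketched here are given in full in the appendix.

**Theorem 3.1.** *Let $M\ge w$. Consider recovering $\mathcal G$ for all admissible models by edge tests on pools of density at least $1/M$.*

1. *With a smallest probe family, Algorithm 1 uses at most $|P|Q(w,M)+\min(n,|P|)(w-1)$ tests.*
2. *Every deterministic algorithm needs at least $|P|Q(w,M)$ tests on some admissible model. Every randomized algorithm with success probability at least $2/3$ needs $\Omega(|P|\Gamma(w,M))$ tests in expectation on some admissible model.*
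3. *$Q(w,M)=\Theta(\Gamma(w,M))$, with absolute constants.*
4. *For $w\le M\le3w/2$, the deterministic optimum is exactly*
$$|P|\sum_{w/2<\omega\le w}\omega=\Big(\frac38+o(1)\Big)|P|w^2.$$

*For $M<w$, no number of edge tests suffices.*

One might try to detect periodicity by other means, such as comparing effect sizes or testing pairs that are not candidate edges. Law queries include every such use of a window.

**Theorem 3.2.** *Fix $W\ge2$ and let $M\ge w$. Consider admissible models with three binary series, lag one and in-degree at most two. The optimal number of width-$W$ law queries for deterministic recovery is $\Theta_W(\Gamma(w,M))$. Randomized recovery with success probability at least $2/3$ needs $\Omega_W(w+w^2/\log M)$ queries in expectation.*

The randomized bound is tight when $M\ge w^{1+c}$ for a fixed $c>0$.

**Lemma 3.3.** *Algorithm 1 recovers $\mathcal G$. This does not require A3 or A6.*

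*Proof.* Let $e$ point into $j$, and let $S$ lie in one class of modulus $\omega_j$. The conditional law of $X^j_t$ given its candidate parents is the same table for all $t\in S$. The pooled law has that conditional law too. Hence $\mathrm{Test}(e,S)$ reports independence if $e$ is absent on $S$. By A8, it reports dependence otherwise. The guess $\omega_j$ therefore predicts correctly.

If $\alpha=\omega_j$ in step 4, the test reports independence by the same argument. If $\beta=\omega_j$, then $e$ is present at $t$, and the test reports dependence by A8. So $\omega_j$ is never removed. After at most $w-1$ removals, all remaining guesses agree with it. ∎

The next two lemmas determine how many periods can share a test.

**Lemma 3.4.** *For every real $y\ge2$, the set $[w]$ can be partitioned into $O(1+w/y)$ groups, each with least common multiple at most $we^{10y}$.*

*Proof sketch.* Apart from few exceptions, one common multiplier absorbs all prime factors up to $y$. Divide the primes in $(y,e^y]$ into blocks whose products are $e^{O(y)}$. Group integers that differ only in their small factors and in replacing their two least remaining primes within blocks. A sieve bounds the number of groups. ∎

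For $\omega\ge1$, let $\sigma(\omega)=\sum_{p\mid\omega}\log_2(p+1)/p$, summed over primes.

**Lemma 3.5.** *Fix $\varepsilon>0$. For $M\ge w\ge w_0(\varepsilon)$, there are a nonempty set of integers $R\subseteq(w/2,w]$ and a number $\kappa\ge1$ such that:*

- *every positive integer $m\le M$ has at most $\kappa$ divisors in $R$;*
- *$w|R|/\kappa=\Omega_\varepsilon(\Gamma(w,M))$;*
- *$\sigma(\omega)\le\varepsilon$ for every $\omega\in R$.*

*Proof sketch.* If $M/w$ is small, use integers without small prime factors. Any two have least common multiple greater than $M$. If $M/w$ is large, use primes. ∎

The last lemma certifies that our hard instances are admissible. It adapts the genericity argument of Meek (1995) to shared tables, and we claim no novelty for it.

**Lemma 3.6.** *For every schedule, almost all positive tables satisfy A3 and A8.*

*Proof sketch.* Each unwanted independence is a rational identity in the parameters. Small perturbations of uniform tables violate it. ∎

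## 4 Examples

### 4.1 The Size of the Savings

The main experiments of Gao et al. use $w=15$, so their search takes $120$ tests per candidate edge. At the same sample fraction, the optimum is $8+9+\dots+15=92$. With $M=120$, grouping $\{8,10,12,15\}$ gives a probe family of size $15+9+11+13+14=62$.

Theorem 3.1 allows arbitrary pools, and Theorem 3.2 allows arbitrary statistics. No such bound survives allowing both with exact answers. For $\Lambda=\operatorname{lcm}[w]$, the pools $\mathbb Z$ and $\mathbb Z\setminus(t+\Lambda\mathbb Z)$ have density at least $1/2$. Their window laws determine the window law at time $t$ by subtraction. By Fine and Wilf (1965), sequences with periods at most $w$ are determined by $2w$ consecutive terms. Thus $2w+1$ such queries of width $\tau+1$ would suffice.

### 4.2 Case Study: Nested Parent Sets

PCMCI$_\Omega$ scores a period by its largest estimated parent set and selects a minimizer. Let $P$ contain all $n^2\tau$ edges, and let $w\ge4$. Consider two models in which every edge is always present, except that one edge $e$ is absent on a class $C$. Take $C=(w-1)\mathbb Z$ in the first and $C=(w-2)\mathbb Z$ in the second. By Lemma 3.6, both are admissible for almost all tables.

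By A8, the screening step retains every candidate. Each guessed period has a class containing a time outside $C$, so every score equals $n\tau$. Any rule based only on these scores, including their turning-point rule, selects the same $\hat\omega\le w$ in both models.

This $\hat\omega$ is not a multiple of both $w-1$ and $w-2$. In one model, therefore, no class of modulus $\hat\omega$ lies in $C$. The output then wrongly contains $e$ at all times.

Their Lemma 3.4 and Theorem 3.1 thus need a further hypothesis or a different rule. Their proof assumes that merging different parent sets increases the maximum size, which fails when one set contains all the others. This example attains the lag bound. Appendix C gives one in which both bounds are strict.

## 5 Conclusions

The quadratic period search of PCMCI$_\Omega$ is within an asymptotic factor $4/3$ of the deterministic optimum at its sample fraction. Smaller pools help only logarithmically, and a linear number of edge tests requires exponentially small pools. These are oracle results and do not bound the sample complexity of unrestricted estimators. The randomized complexity of law queries remains open within a logarithmic factor when $M=w^{1+o(1)}$.

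# Appendix

## A Arithmetic Lemmas

We use three standard facts. The first two follow from the upper-bound sieve and the fundamental lemma (Halberstam and Richert, 1974, Chapter 2). The third consists of Chebyshev's estimates.

- **(S1)** For $x>0$ and $z\ge2$, there are $O(x/\log z)$ integers $1<r\le x$ whose prime factors are all at least $z$.
- **(S2)** There is an absolute $\gamma\in(0,1)$ such that, for $2\le z\le x^\gamma$, the interval $(x/2,x]$ contains $\Omega(x/\log z)$ integers whose prime factors all exceed $z$.
- **(S3)** For $x\ge2$, we have $\operatorname{lcm}(1,\dots,\lfloor x\rfloor)\le e^{2x}$, and $(x/2,x]$ contains $\Theta(x/\log x)$ primes.

### A.1 Proof of Lemma 3.4

**Small primes.** Make a singleton group of each $\omega\le w$ divisible by a square $a^2$ with $a>y$. There are at most $\sum_{a>y}w/a^2=O(w/y)$ of these.

Write every other integer as $\omega=s\rho$, where $s$ contains exactly its prime factors at most $y$. Then $s=a^2d$ with $a\le y$ and $d$ squarefree. Hence $s$ divides $\Lambda_y^3$, where $\Lambda_y=\operatorname{lcm}(1,\dots,\lfloor y\rfloor)\le e^{2y}$.

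**Blocks.** List the primes in $(y,e^y]$ in increasing order, closing a block as soon as its product reaches $e^y$. Each block has product at most $e^{2y}$, and all but possibly the last have product at least $e^y$.

Let $b_k$ be the least prime in block $k$, called its *leader*. By (S3), $(k-1)y\le2b_k$. Since $y<b_k$, we get $b_k\ge ky/3$. Also $k\le b_k$. Therefore
$$\#\{k:b_k\le x\}\le\frac{3x}{y},\qquad
\sum_{b_k\le x}\frac1{b_k}=O\Big(\frac{\log x}{y}\Big)\quad(x\ge2),\qquad
\sum_k\frac1{b_k}=O(1).\tag{1}$$

**Groups.** Among the prime factors of $\rho$ that are at most $e^y$, counted with multiplicity, remove the two smallest. If there are fewer than two, remove all of them. Let $r$ be what remains of $\rho$.

Group the integers by $r$ and the list of leaders of the removed primes. All members of a group divide $\Lambda_y^3r$ times the corresponding block products, with a block repeated if necessary. Their least common multiple is thus at most $e^{6y}\cdot w\cdot e^{4y}$.

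**Counting.** The product of $r$ and the listed leaders is at most $w$. In each case below, we count $r=1$ separately and apply (S1) to $r>1$. Sums over $b,b'$ range over leaders and are bounded using (1).

If no prime was removed, all prime factors of $r$ exceed $e^y$. This gives $1+O(w/y)$ groups.

If one prime was removed, all prime factors of $r$ again exceed $e^y$. The number of groups is at most
$$\frac{3w}{y}+\sum_bO\Big(\frac{w}{by}\Big)=O(w/y).$$

If two were removed, with leaders $b\le b'$, all prime factors of $r$ are at least $b'$. The number of groups is at most
$$\sum_b\frac{3w}{by}+\sum_{b'}O\Big(\frac{w}{b'\log b'}\Big)\sum_{b\le b'}\frac1b
=O(w/y)+O(w/y)\sum_{b'}\frac1{b'}=O(w/y).\qquad∎$$

### A.2 Proof of Lemma 3.5

Put $z=\max(2M/w,z_0)$, where $z_0$ is a large constant depending on $\varepsilon$.

**Case 1: $z\le w^\gamma$.** Let $R_0$ consist of the integers in $(w/2,w]$ whose prime factors all exceed $z$. By (S2), $|R_0|=\Omega(w/\log z)$. Distinct $\omega,\omega'\in R_0$ do not divide one another, so
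$$\operatorname{lcm}(\omega,\omega')=\omega\cdot\frac{\omega'}{\gcd(\omega,\omega')}>\frac w2z\ge M.$$
We may therefore take $\kappa=1$.

To sum $\sigma$, write $\omega=pr$ for each prime $p\mid\omega$. The terms with $r=1$ contribute $O(1)$ by (S3). By (S1),
$$\sum_{\omega\in R_0}\sigma(\omega)\le O(1)+\sum_{p>z}\frac{\log_2(p+1)}p\,O\Big(\frac{w}{p\log z}\Big).$$
The mean of $\sigma$ on $R_0$ is thus $O((\log w)/w+(\log z_0)/z_0)$. Choose $z_0$ and then $w_0$ to make it at most $\varepsilon/2$.

By Markov's inequality, $R=\{\omega\in R_0:\sigma(\omega)\le\varepsilon\}$ contains at least half of $R_0$. The required size bound follows from $|R|\ge1$ and $\log z=O_\varepsilon(\log(2M/w))$.

**Case 2: $z>w^\gamma$.** For large $w_0$, this forces $2M/w>w^\gamma$. Hence $\log M=O(\log(2M/w))$. Let $R$ be the primes in $(w/2,w]$, and put
$$\kappa=\min\Big\{|R|,\frac{\log M}{\log(w/2)}\Big\}.$$
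No $m\le M$ has more than $\kappa$ divisors in $R$. By (S3),
$$w|R|/\kappa=\Omega(w+w^2/\log M).\tag{2}$$
Finally, $\sigma\le2\log_2(w+1)/w\le\varepsilon$ on $R$ for large $w$. ∎

For this choice of $R$ and $\kappa$, equation (2) holds for all $M\ge w\ge4$.

## B Proof of Theorem 3.1

**Part 1.** Correctness is Lemma 3.3. Step 4 uses at most $w-1$ tests for each series that has a candidate parent.

**Part 3.** For a group $D\subseteq[w]$, take the classes $a+\operatorname{lcm}(D)\mathbb Z$ with $0\le a<\max D$. Every class with modulus in $D$ contains one of them.

Set $y=\frac1{10}\log(M/w)$. If $y\ge2$, Lemma 3.4 gives a probe family of size $O(w+w^2/y)=O(\Gamma)$. If $y<2$, all classes of modulus at most $w$ form one of size $O(w^2)=O(\Gamma)$.

For the lower bound, take $R,\kappa$ from Lemma 3.5 with $\varepsilon=1$. For the boundedly many $w<w_0$, take $R=\{w\}$ and $\kappa=1$. Let $\mathcal C$ be the collection of classes with modulus in $R$, so that $|\mathcal C|\ge w|R|/2$.

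*A pool of density at least $1/M$ lies in at most $\kappa$ members of $\mathcal C$.* Indeed, the classes containing it have distinct moduli. Their intersection is a class whose modulus is the least common multiple of those moduli. This modulus is at most $M$, so it has at most $\kappa$ divisors in $R$.

It follows that $Q\ge|\mathcal C|/\kappa=\Omega(\Gamma)$.

**Part 2.** Let $H_0$ be a stationary model in which all edges of $P$ are present. For $e\in P$ and a class $C$ of modulus at most $w$, let $H_{e,C}$ have the same graph except that $e$ is absent on $C$. In each series, use one label per parent set, so that A6 holds. By Lemma 3.6, almost any tables make these models admissible.

By A8, every edge test on $H_0$ reports dependence. So does every test on $H_{e,C}$, unless it tests $e$ on a pool contained in $C$. A correct deterministic algorithm, when run on $H_0$, must therefore make such a test for every pair $(e,C)$.

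Fix $e$. Replace each pool tested with $e$ by the intersection of all classes of modulus at most $w$ that contain it. The resulting classes have modulus at most $M$ and form a probe family. Thus each $e$ is tested at least $Q$ times.

For a randomized algorithm, use the same random seed on $H_0$ and $H_{e,C}$. The runs agree until $e$ is tested on a subset of $C$. The graph of $H_0$ is output with probability at least $2/3$ in the first run and at most $1/3$ in the second. Such a test therefore occurs on $H_0$ with probability at least $1/3$.

Sum over $(e,C)\in P\times\mathcal C$. Each test serves at most $\kappa$ pairs, so the expected number of tests on $H_0$ is at least
$$\frac{|P||\mathcal C|}{3\kappa}=\Omega(|P|\Gamma).$$

**Part 4.** If $w/2<\omega<\omega'\le w$ and $d=\gcd(\omega,\omega')$, then $\omega'/d>\omega/d\ge2$. Hence $\operatorname{lcm}(\omega,\omega')\ge3\omega>M$. No probe serves two classes with moduli in $(w/2,w]$, and Part 2 gives the lower bound.

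For the upper bound, run $\mathrm{Test}(e,C)$ on all these classes. Declare $e$ absent at $t$ exactly when some tested class containing $t$ reports independence. By A8, no present edge is declared absent. Each $\omega_j$ has a multiple in $(w/2,w]$, so the first paragraph of the proof of Lemma 3.3 shows that every absence is found.

Finally, if $M<w$, no allowed pool lies in $w\mathbb Z$. Then $H_0$ and $H_{e,w\mathbb Z}$ give identical answers. ∎

## C Proof of Theorem 3.2

A law query of width at least $\tau+1$ on $S$ determines $\mathrm{Test}(e,S)$. Algorithm 1 therefore gives the upper bound. For the lower bounds, we may assume that $w$ is large in terms of $W$, since otherwise the claimed bounds are constants.

**The models.** Let $A_t,B_t$ be independent uniform signs. For a periodic $\theta:\mathbb Z\to\{-1,0,1\}$, define $H_\theta$ by
$$\Pr(Y_t=y\mid\text{past})=\frac12\Big(1+\frac y4\big[(1+\theta_t)A_{t-1}+(1-\theta_t)B_{t-1}\big]\Big),\qquad y=\pm1.$$
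The values $0,1,-1$ of $\theta_t$ give the parent sets $\{A,B\}$, $\{A\}$ and $\{B\}$. Thus A6 and A7 hold.

The triples $(A_{t-1},B_{t-1},Y_t)$ are independent. Given $t$ and the values of any finite set $Z$ excluding $A_{t-1},Y_t$, the sign $A_{t-1}$ is uniform, and $A_{t-1}Y_t$ has mean $(1+\theta_t)/4$. Their pooled conditional covariance is an average of these nonnegative numbers with positive weights. It is positive if the edge is ever present in the pool. The same argument applies to $B$, proving A8.

This also proves dependence of adjacent pairs at each single time. The only other d-connections join $A_{t-1}$ and $B_{t-1}$ given $Y_t$ when $\theta_t=0$. Their conditional odds ratio is $3/4$, so A3 holds.

**Invisible perturbations.** Call $\theta$ *balanced modulo $\omega$* if:

- it has period $\omega$;
- its nonzero positions are at least $W$ apart;
- for each prime $p\mid\omega$, it sums to zero on every class modulo $\omega/p$ in $\mathbb Z/\omega\mathbb Z$.

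The window law at $t$ is a product of factors, each affine in one of $\theta_t,\dots,\theta_{t-W+2}$. For balanced $\theta$, at most one of these values is nonzero. The law is therefore
$$\mu_t=\mu+\sum_{s=0}^{W-2}\theta_{t-s}\nu_s,\tag{3}$$
where $\mu$ is the window law for $\theta\equiv0$, and the signed measures $\nu_s$ do not depend on $\theta$ or $t$.

Consider a query $a+m\mathbb Z$. If $\omega\nmid m$, then $d=\gcd(m,\omega)$ divides $\omega/p$ for some prime $p\mid\omega$. Modulo $\omega$, the pool is uniform on a class of modulus $d$, which is a union of classes of modulus $\omega/p$. Every $\theta_{t-s}$ in (3) then averages to zero. Consequently:

> **(∗)** The query returns $\mu$ unless $\omega\mid m$ and $\theta$ is nonzero at one of $a,a-1,\dots,a-W+1$.

**Deterministic algorithms.** Apply Lemma 3.5 with $\varepsilon=1/(4W)$. Suppose an algorithm makes at most $w|R|/(4W\kappa)$ queries when $\theta\equiv0$. Some $\omega\in R$ divides the moduli of at most $w/(4W)$ of these queries. Their windows cover at most $w/4<\omega/2$ residues modulo $\omega$.

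From the uncovered residues, greedily choose a set $U$ with cyclic gaps at least $W$. Each choice excludes at most $2W-1$ residues, so $|U|>\omega/(4W)$.

For each subset of $U$, record its number of elements in every class modulo $\omega/p$, for all primes $p\mid\omega$. Each such class has $p$ elements. The number of possible records is at most
$$\prod_{p\mid\omega}(p+1)^{\omega/p}=2^{\omega\sigma(\omega)}\le2^{\omega/(4W)}<2^{|U|}.$$
Two different subsets have the same record. The difference $\theta$ of their indicators is nonzero, balanced, and zero on all covered residues.

By (∗), the algorithm receives the same answers on $H_\theta$ as on the stationary model, although the graphs differ. A correct algorithm therefore needs more than $w|R|/(4W\kappa)=\Omega_W(\Gamma)$ queries.

**Randomized algorithms.** Let $R$ be the primes in $(w/2,w]$, with $\kappa$ as in (2). For $p\in R$ and $0\le k<p$, put
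$$\theta^{p,k}=\mathbf 1_{k+p\mathbb Z}-\mathbf 1_{k+W+p\mathbb Z}.$$
This is balanced when $w\ge4W$. By (∗), one query distinguishes at most $2W\kappa$ of these models from the stationary model. There are at least $w|R|/2$ of them. The coupling in Appendix B gives an expected query count of at least $w|R|/(12W\kappa)$, and (2) completes the proof. ∎

**The case study with strict bounds.** Run PCMCI$_\Omega$ with any lag bound $\tau\ge2$ on $H_{\theta^{p,0}}$, where $W=2\tau+1$ and $w$ is large. By (∗), its screening step sees the stationary law and retains exactly $A_{t-1},B_{t-1}$ as parents of $Y_t$. By A8, every period then has score $2$. For two different primes $p\in(w/2,w)$, a rule based on the scores selects the same period, which is not a multiple of both. By (∗), it returns the stationary graph for at least one of the two models, which is wrong.

## D Proof of Lemma 3.6

Over a common period of the schedule, the last $\tau$ time slices evolve by a primitive transition matrix whose entries are polynomials in the tables. Its stationary vector is rational in the parameters. So is every finite pooled or unpooled marginal. A CI relation therefore holds either for all positive tables or only on a null set.

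There are countably many relations to exclude, so it suffices to violate each with one choice of tables. For A3, it suffices to treat pairs, since d-connected sets contain a d-connected pair. We may also use binary alphabets: map a larger alphabet onto $\{\pm1\}$ and draw values uniformly within each fibre.

**An expansion.** Write $x_I=\prod_{v\in I}x_v$. A *term* is a pair $(v,I)$ with $\varnothing\ne I\subseteq\mathrm{Pa}(v)$. Its *head* is $v$ and its *support* is $\{v\}\cup I$. Set
$$\Pr(x_v\mid\text{parents})=\frac12\Big(1+\sum_I\lambda_{v,I}x_vx_I\Big),\qquad\sum_I|\lambda_{v,I}|\le\frac12.$$
Taking all weights equal to a small $\lambda>0$ respects every schedule.

For a finite set $g$ of terms with distinct heads, let $\partial g$ be the symmetric difference of their supports, and let $\lambda^g$ be the product of their weights. Repeatedly integrating out the latest variable gives the absolutely convergent expansion
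$$\mathbb E[x_J]=\sum_{\partial g=J}\lambda^g,$$
with finitely many terms in each degree.

Fix distinct $u,v\notin Z$. For $J\subseteq\{u,v\}$, put
$$N_J=\mathbb E\Big[x_J\prod_{z\in Z}(1+x_z)\Big]=\sum_{\partial g\setminus Z=J}\lambda^g,\qquad
D=N_{uv}N_\varnothing-N_uN_v.$$
Then $D$ is a positive multiple of the covariance of $x_u,x_v$ given that all variables in $Z$ equal $1$.

**A8.** With equal weights, $N_\varnothing=1+O(\lambda)$, $N_u,N_v=O(\lambda)$ and $N_{uv}\ge0$ at every time. Where the edge is present, $N_{uv}\ge\lambda$. After averaging the $N_J$ over a pool containing such a time, we get $D\ge c\lambda-O(\lambda^2)$ for some $c>0$. This is positive for small $\lambda$.

**A3.** Suppose $u,v$ are d-connected given $Z$. Regard $D$ as a power series in separate weights. We make three observations.

(i) *A monomial $\lambda^g$ with distinct heads has a nonnegative coefficient.* The coefficient is zero unless $\partial g\setminus Z=\{u,v\}$. In that case it equals
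$$\#\{h\subseteq g:\partial h\setminus Z=\varnothing\}-\#\{h\subseteq g:\partial h\setminus Z=\{u\}\}.$$
Under symmetric difference, the second collection is empty or a coset of the first.

(ii) *If $u,v$ are d-connected in a subgraph, some monomial with distinct heads, using only edges of that subgraph, has coefficient $1$.* We use the parity construction of Geiger and Pearl (1990). Choose an active path, together with directed paths from its colliders to $Z$, of least total length. The directed paths meet the active path only at their starts and do not meet each other, since rerouting at an intersection would reduce the total length.

Give each vertex with incoming edges in this union the term consisting of those edges, and call the resulting set $g$. Each of $u,v$ lies in one support. Every other vertex of the union outside $Z$ lies in exactly two, and these shared vertices connect all the terms. Thus $\partial g\setminus Z=\{u,v\}$, and only $h=\varnothing$ and $h=g$ satisfy $\partial h\setminus Z\subseteq\{u,v\}$. The formula in (i) gives $1$.

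(iii) *A nonzero monomial with a repeated head does not have least degree.* Set all weights outside that monomial to zero. The series $D$ remains nonzero, so the Markov property implies that $u,v$ are d-connected using only the monomial's edges. By (ii), there is a nonzero monomial whose degree is at most the number of distinct heads of the first. This degree is strictly smaller.

By (ii), $D$ is nonzero. By (i) and (iii), all its nonzero coefficients of least degree are positive. They cannot cancel when the weights are set equal, so $D>0$ for all sufficiently small $\lambda>0$. ∎
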